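# End-to-End String Stability under a Position-Dependent Gap: An Exact Criterion and Trapped Waves at Speed Drops

Claude

*Autonomous unpublished manuscript*

**Abstract.** Platoon controllers are usually certified on a uniform road by the test $|G(j\omega)|\le1$, but they must operate where the desired speed changes. We consider identical vehicles with a stable, minimum-phase, rational predecessor-following loop $G$. The speed profile is imposed by a gap offset that depends on the predecessor's position, chosen so that the reference point always moves forward. We prove that the platoon is string stable for every such profile and every flow if and only if the impulse response of $G$ is nonnegative. Otherwise, a profile that nearly stops the traffic at one point makes the growth factor per vehicle arbitrarily large. For monotone drops of unrestricted depth and slope at most $M$, where $M$ is less than the distance from the imaginary axis to the poles and zeros of $G$, the worst growth factor is $\max_{0\le m\le M}\max_\omega|G(-m+j\omega)|/G(-m)$, up to an error that vanishes as the slope varies more slowly. Finally, two standard designs at their minimum headway are exponentially string unstable, at an explicit flow, on every smooth drop of fixed depth that is stretched sufficiently. For the constant time headway law with actuation lag $\eta$, the rule $T\ge2\eta$ becomes $T\ge2\eta(1+\eta M)$ to first order in $M$.

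## I. Introduction

A platoon must remain stable over a whole trip, and a trip contains work zones, curves and changes of speed limit. Most of the theory, however, concerns a uniform road. There, string stability [2] of identical linear vehicles is checked by the classical test $|G(j\omega)|\le1$, where $G$ is the transfer function from one vehicle to the next. This test gives, for example, the rule that the time headway must be at least twice the actuation lag [3], [4]. The stronger requirement that the impulse response of $G$ be nonnegative is used to exclude overshoot and collisions on a uniform road [4], [5]. Recent nonlinear designs with safety guarantees [6]–[8] also use spacing rules that do not depend on location.

Arefizadeh, Talebpour and Zelenko [1] posed the problem of *end-to-end platooning*. They asked for a constant time headway platoon that follows a speed profile defined in space, at a prescribed flow, using only the profile and measurements of the predecessor. Besselink and Johansson [9] tracked such profiles with a specially designed controller that uses timing information from the predecessor and the lead vehicle. Stationary solutions and homogenization of first-order models on inhomogeneous roads were studied in [10], [11], and bifurcations on a ring with a bottleneck in [12]. To our knowledge, it has not been determined which ordinary cruise controllers remain string stable when a speed profile is imposed on them.

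This paper answers that question when the profile is imposed by varying the desired gap along the road and the controller is otherwise unchanged. There are three results.

1. String stability on all admissible profiles is equivalent to nonnegativity of the impulse response. In that case the error bound is global and independent of the number of vehicles.
2. For drops of bounded, slowly varying slope and unrestricted depth, the classical test must be moved from the imaginary axis into the left half-plane by the slope of the drop.
3. Two broad classes of controllers for which the classical test is tight are destabilized by every sufficiently stretched drop, however shallow.

The instability is an oscillation that stays at the speed change and grows exponentially with the vehicle index.

The stability proof uses a comparison principle, as in [11]. The instability proofs build on the known idea that a long region of absolute instability produces unstable eigenvalues [14], [15]. Absolute instability of uniform traffic is treated in [13]. We make this idea rigorous for the present problem by combining a trace formula of Szegő type [16] with a regularized determinant.

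Section II motivates the model, Section III states the results, and Section IV proves them. Section V applies them to standard control laws. Sections VI and VII discuss their scope and conclude.

## II. Motivation

The aim in [1] is to make both error terms

$$\varepsilon_{i1}=\dot x_i-v_d(x_i),\qquad \varepsilon_{i2}=x_{i-1}-x_i-T\dot x_i$$

vanish, where $v_d$ is the desired speed and $T$ is the time headway. This cannot be done exactly. If the errors vanish throughout a passage, then differentiating $\varepsilon_{i2}=0$ gives

$$v_d\big(x+Tv_d(x)\big)=v_d(x)\big(1+Tv_d'(x)\big).$$

Let $[x_*,\infty)$ be the largest half-line on which $v_d$ equals its final value $v_1>0$. Just to the left of $x_*$ the equation reads $Tv_dv_d'=v_1-v_d$. Its only solution with $v_d(x_*)=v_1$ is constant, a contradiction. Thus the target curve of [1] is not invariant at a speed drop, and the stability assertion of [1, Theorem 1] cannot hold as stated. We do not use it.

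A simple repair is to use the spacing error

$$x_{i-1}-d(x_{i-1})-x_i-T\dot x_i,$$

with an offset $d$ that depends on location. The existing controller then follows the reference point $x_{i-1}-d(x_{i-1})$. This needs the same information as the controller of [1]. As shown below, $d$ can be chosen so that every vehicle follows $v_d$ exactly, at any prescribed time gap $\tau$. On a uniform road $d=(\tau-T)v_d$.

The following heuristic explains what can go wrong. When $\tau>T$, the offset decreases along a speed drop, so disturbances are multiplied there by $1-d'>1$. Most disturbances leave the drop after a limited number of vehicles. But an oscillation whose group delay equals $\tau$ reaches each vehicle at the same place, and it can be amplified indefinitely.

## III. Problem Statement and Main Results

We make the following assumption on the closed loop of one vehicle.

**Assumption.** The transfer function $G$ from reference point to position is real, rational and strictly proper. Its poles and zeros lie in $\operatorname{Re}s<0$, and $G(0)=1$.

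Let $g$ be the impulse response, $\nu$ the relative degree, and $T=-G'(0)$ the time headway. Let $\sigma_0$ be the distance from the imaginary axis to the nearest pole or zero. Put $\|G\|_\infty=\max_\omega|G(j\omega)|\ge1$. We can write

$$1/G(s)=P(s)+\int_0^\infty f(u)e^{-su}\,du,\qquad G^{-1}\phi:=P(d/dt)\phi+f*\phi ,$$

where $P$ is a polynomial of degree $\nu$. For every $\sigma<\sigma_0$ we have $|f(u)|+|g(u)|\le C_\sigma e^{-\sigma u}$.

A *profile* is a smooth positive function $v_d$ that is constant near $-\infty$ and near $+\infty$. Let $X$ solve $\dot X=v_d(X)$ with $X(0)=0$, and set

$$V=\dot X,\qquad Y=G^{-1}X,\qquad W=\dot Y .$$

Thus $Y$ is the reference that produces the motion $X$. Conversely, every smooth positive $V(t)$ that is constant near $\pm\infty$ defines a profile.

**Definition 1.** A profile is *admissible* if $W>0$, that is, if the reference point always moves forward.

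Given a time gap $\tau>0$, define $\Psi(x)=x-d(x)$ by

$$\Psi\big(X(t+\tau)\big)=Y(t).\tag{1}$$

For an admissible profile, $\Psi$ is increasing and $\Psi',\Psi''$ are bounded. The platoon behind a leader $x_0$ is the nonlinear system

$$x_i=g*\Psi(x_{i-1})+w_i,\qquad i=1,2,\dots\tag{2}$$

The terms $w_i$ represent transients, such as the free responses to initial errors. They are zero unless stated otherwise. By (1), the *stream* $x_i(t)=X(t-i\tau)$ solves (2). It tracks $v_d$ exactly and has flow $1/\tau$.

Put $\xi_i(t)=x_i(t+i\tau)-X(t)$ and $g_\tau(t)=g(t+\tau)$. Then

$$\xi_i=g_\tau*\big[\Psi(X+\xi_{i-1})-\Psi(X)\big].\tag{3}$$

We regard (3) as a map of the space $C_b$ of bounded continuous functions on $\mathbb R$. Its linearization is

$$A\xi=g_\tau*(\rho\,\xi),\qquad \rho(t)=\Psi'(X(t))=\frac{W(t-\tau)}{V(t)}.\tag{4}$$

**Definition 2.** The stream is *string stable* if for every $\epsilon>0$ there is $\delta>0$ such that $\|\xi_0\|_\infty<\delta$ implies $\sup_i\|\xi_i\|_\infty<\epsilon$. The loop $G$ is *end-to-end string stable* if this holds for every admissible profile and every $\tau>0$.

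**Definition 3.** The *growth factor per vehicle* is $r(v_d,\tau)=\lim_n\|A^n\|^{1/n}$, with the operator norm taken on $C_b$.

On a uniform road $r=\|G\|_\infty$, so the classical test says that $r=1$ there. By Lemma 1 below, $r>1$ implies that the nonlinear stream is not string stable.

**Theorem 1.** *The loop $G$ is end-to-end string stable if and only if $g\ge0$. More precisely:*

1) *Let $g\ge0$. Then $r=1$ for every admissible profile and every $\tau$. Suppose that $X(t-\theta_0)\le x_0(t)\le X(t+\theta_0)$ and $|w_i(t)|\le\delta e^{-\beta|t|}$ for all $i,t$, where $\theta_0,\delta\ge0$ and $\beta>0$. Then, for all $i,t$,*

$$X(t-i\tau-\Theta)\le x_i(t)\le X(t-i\tau+\Theta),\qquad \Theta=\theta_0+\frac{2\delta}{(1-G(\beta))\inf W}.\tag{5}$$

*If $2\Theta<\tau$, every distance $x_{i-1}-x_i$ is at least $(\tau-2\Theta)\min v_d$. If $x_0(t)-X(t)\to0$ as $t\to+\infty$, then $x_i(t)-X(t-i\tau)\to0$ for every $i$.*

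2) *Let $g$ take a negative value. Fix $v_0,v_1>0$ and any $\tau>0$ with $g(\tau)\ne0$. Then $r(v_d,\tau)$ is unbounded over the admissible profiles with entry speed $v_0$ and exit speed $v_1$.*

The profiles constructed for item 2) nearly stop the traffic at one point. The next result concerns monotone drops of bounded slope. Write

$$m(t)=-v_d'(X(t))=-\dot V(t)/V(t).$$

Let $\mathcal D(M,\epsilon)$ be the set of profiles with $0\le m\le M$ and $|m^{(n)}|\le\epsilon$ for $1\le n\le\nu$. The ratio of entry speed to exit speed is not restricted.

**Theorem 2.** *Let $0<M<\sigma_0$ and*

$$\gamma(M)=\max_{0\le m\le M}\ \max_{\omega\in\mathbb R}\ \frac{|G(-m+j\omega)|}{G(-m)}.\tag{6}$$

*There are $\epsilon_0,C>0$ such that, for $0<\epsilon\le\epsilon_0$, all profiles in $\mathcal D(M,\epsilon)$ are admissible and*

$$\gamma(M)\le\sup_{v_d\in\mathcal D(M,\epsilon),\ \tau>0}r(v_d,\tau)\le\gamma(M)+C\sqrt\epsilon .$$

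*If $\gamma(M)>\|G\|_\infty$ and the maximum in (6) is attained at $s_0=-m_0+j\omega_0$, then long drops of slope $m_0$ give the lower bound at the time gap $\tau=-G'(s_0)/G(s_0)$, which is real and positive.*

The last result fixes the entry and exit speeds and stretches the drop.

**Theorem 3.** *Let $v$ be any nonincreasing profile with $\max|v'|=1$, and let $v_d(x)=v(Mx)$. In each case below, $v_d$ is admissible for small $M$ and the estimate holds as $M\to0$.*

1) *(Test tight at a nonzero frequency.) Let $G_M$, $M\ge0$, satisfy the Assumption, with Hurwitz numerator and denominator of fixed degrees that depend smoothly on $M$. Suppose that $|G_0(j\omega)|\le1$, with equality exactly at $0$ and $\pm\omega_0\neq0$, and that its second derivative is nonzero at these points. Put*

$$T=-G_0'(0),\qquad \tau_*=-\frac{G_0'(j\omega_0)}{G_0(j\omega_0)},\qquad \mu=-\partial_M\log G_M(j\omega_0)\big|_{M=0}.$$

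*Suppose that $\tau_*>T$ and $\operatorname{Re}\mu\ge0$. Then, for the loop $G_M$, both $r(v_d,\tau_*)$ and $\sup_\tau r(v_d,\tau)$ equal*

$$1+M\max\{\tau_*-T-\operatorname{Re}\mu,\ 0\}+o(M).$$

2) *(Test tight at zero frequency.) Suppose that $|G(j\omega)|<1$ for $\omega\ne0$ and*

$$\log G(s)=-Ts+c_3s^3-c_4s^4+O(s^5),\qquad T,c_3,c_4>0.$$

*Put $c=9c_3^2/(2c_4)$. Then $r(v_d,T+cM)\ge1+\tfrac c2M^2-o(M^2)$.*

*Remark.* When $r>\|G\|_\infty$, the growth comes from an isolated eigenvalue of $A$. It therefore persists under small changes of $\tau$ and of the gains, so the instability does not require exact tuning.

## IV. Proofs of Theorems 1–3

We write $a(D)$ for the Fourier multiplier with symbol $a(\omega)$. We also put

$$H(\omega)=G(j\omega)e^{j\omega\tau},\qquad K\xi=g_\tau*\xi,\qquad q=\rho-1 .$$

Then $K=H(D)$ and $A=K+Kq$. The function $q$ vanishes near $-\infty$ and decays exponentially at $+\infty$. The letters $C$ and $c'$ denote positive constants.

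### A. Two lemmas

Lemma 1 reduces instability to an eigenvalue problem. Lemma 2 produces eigenvalues.

**Lemma 1.** *For every admissible profile and every $\tau>0$:*

(a) *$r\ge\|G\|_\infty$. A number $z$ with $|z|>\|G\|_\infty$ lies in the spectrum of $A$ if and only if $1$ is an eigenvalue of $q\,\frac{H}{z-H}(D)$ on $L^2$. Every such $z$ is an isolated eigenvalue of $A$, and its eigenfunctions vanish at $\pm\infty$.*

(b) *$r\le\|Q\|$, where $Q$ is the operator on $L^2$, independent of $\tau$, given by*

$$(Q\phi)(t)=\int_0^\infty\Lambda(t,u)\phi(t-u)\,du,\qquad \Lambda(t,u)=g(u)\frac{W(t-u)}{V(t)}.$$

(c) *If $r>1$, the stream is not string stable.*

**Proof.** The spectral radius of $K$ is $\|G\|_\infty$ on $L^2$. It is the same on $C_b$, by the spectral radius formula in the convolution algebra $L^1$. Translating test functions towards $-\infty$ gives $\|A^n\|\ge\|K^n\|$ on both spaces.

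For $|z|>\|G\|_\infty$, the operator $R_z=(z-K)^{-1}K=\sum_{n\ge1}z^{-n}K^n$ is convolution with a function in $L^1\cap L^\infty$, and

$$z-A=(z-K)(I-R_zq).$$

The operator $R_zq$ is Hilbert–Schmidt on $L^2$, and it is compact on $C_b$ by the Arzelà–Ascoli theorem. By the analytic Fredholm theorem, the spectrum of $A$ in this region consists of isolated eigenvalues.

If $\xi=R_zq\xi$ in either space, then $q\xi\in L^1\cap L^2$. Hence $\xi$ is square integrable, continuous, and zero at infinity. The eigenvalues are therefore the same on both spaces, and so are the spectral radii. The substitution $\psi=q\xi$, $\xi=R_z\psi$ proves (a).

By (4), $V^{-1}A(V\phi)=Q[\phi(\cdot+\tau)]$. Since $V$ is bounded above and away from zero, (b) follows.

The map (3) equals $A\xi+O(\|\xi\|_\infty^2)$. A continuous map of this form on a Banach space has an unstable fixed point at $0$ whenever the spectral radius of $A$ exceeds one [17, Theorem 5.1.5]. This proves (c). ∎

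**Lemma 2.** *Let $\mathcal O\subset\mathbb C$ be a simply connected domain and $\mathcal O_0\subset\mathcal O$ an open disc. For large $L$, let $h_L>0$, and let $p_L$ be uniformly bounded functions with $p_L(L\,\cdot)\to p_\infty$ in $L^2$. Let $a_L(\cdot,\zeta)$ depend analytically on $\zeta\in\mathcal O$, with values in the Sobolev space $H^1(\mathbb R)$. Suppose that:*

(i) *$\|a_L\|_2^2=O(h_L)$, locally uniformly in $\mathcal O$;*

(ii) *for $\zeta\in\mathcal O_0$, we have $\|p_L\|_\infty\|a_L\|_\infty\le\frac12$ and $\|\partial_\omega a_L\|_2^2=o(L^2h_L)$, and the limits*

$$\alpha_n(\zeta)=\lim_{L\to\infty}\frac1{2\pi h_L}\int a_L^n\,d\omega,\qquad n\ge2,$$

*exist;*

(iii) *the function $\Phi(\zeta)=-\sum_{n\ge2}\frac{\alpha_n(\zeta)}n\int p_\infty^n\,dt$ on $\mathcal O_0$ has no analytic continuation to $\mathcal O$.*

*Then, for every sufficiently large $L$, there is $\zeta\in\mathcal O$ such that $1$ is an eigenvalue of $B_L(\zeta)=p_L\,a_L(D,\zeta)$.*

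**Proof.** Put $N=Lh_L$. Plancherel's theorem gives the following Hilbert–Schmidt estimates:

$$\|\phi\,a(D)\|_{HS}^2=\frac{\|\phi\|_2^2\|a\|_2^2}{2\pi},\qquad \big\|[\phi,a(D)]\big\|_{HS}^2\le\frac{\|\phi'\|_2^2\|a'\|_2^2}{2\pi}.\tag{7}$$

Hence $\|B_L\|_{HS}^2=O(N)$, locally uniformly.

Fix $\zeta\in\mathcal O_0$. Given $\delta>0$, write $p_L=\phi(\cdot/L)+\tilde p_L$, where $\phi\in C_c^\infty$ and $\|\tilde p_L\|_2\le\delta\sqrt L$ for large $L$. Apply the first formula in (7) to $\tilde p_L$ and the second to $\phi(\cdot/L)$. Since $\delta$ is arbitrary,

$$\big\|[p_L,a_L(D)]\big\|_{HS}=o(\sqrt N).$$

Reordering factors one swap at a time gives $\|B_L^{n-1}-a_L^{n-1}(D)\,p_L^{n-1}\|_{HS}=o(\sqrt N)$ for each $n\ge2$. Multiply by $B_L$ and compute the trace of the product of two Hilbert–Schmidt operators from their kernels. The result is

$$\operatorname{tr}B_L^n=\frac1{2\pi}\int p_L^n\,dt\int a_L^n\,d\omega+o(N)=N\Big(\alpha_n\int p_\infty^n\,dt+o(1)\Big).\tag{8}$$

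We now use the standard properties of the regularized determinant [18, Ch. 9]. The function $\det_2(I-B)$ is analytic on Hilbert–Schmidt operators and vanishes exactly when $1$ is an eigenvalue of $B$. Its modulus is at most $\exp(\frac12\|B\|_{HS}^2)$. For $\|B\|<1$ it equals $\exp(-\sum_{n\ge2}\operatorname{tr}B^n/n)$.

Suppose the conclusion fails along a sequence $L\to\infty$. Then $\Phi_L=N^{-1}\log\det_2(I-B_L)$ is analytic on $\mathcal O$, with the branch given by this series on $\mathcal O_0$. The functions $e^{\Phi_L}$ are locally uniformly bounded. On $\mathcal O_0$ we have $|\operatorname{tr}B_L^n|\le2^{2-n}\|B_L\|_{HS}^2$, so (8) gives $\Phi_L\to\Phi$ there.

By the theorems of Vitali and Hurwitz, $e^{\Phi_L}$ converges on $\mathcal O$ to an analytic function without zeros. Its logarithm continues $\Phi$ to $\mathcal O$, contradicting (iii). ∎

### B. Proof of Theorem 1

*Proof of item 1).* The operator $A$ is positive and $AV=V$. Hence $1\le\|A^n\|\le\max V/\min V$, and $r=1$.

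Let $\underline W=\inf W>0$, and define

$$\theta(t)=\theta_0+\frac{\beta\delta}{\underline W(1-G(\beta))}\int_{-\infty}^te^{-\beta|u|}\,du\le\Theta .$$

Since $\int_{t-u}^te^{-\beta|y|}dy\ge e^{-\beta|t|}(1-e^{-\beta u})/\beta$, we have

$$\underline W\int_0^\infty g(u)\big[\theta(t)-\theta(t-u)\big]du\ge\delta e^{-\beta|t|}.\tag{9}$$

We show by induction that $x_i(t)\le X(t-i\tau+\theta(t))$. This holds for $i=0$. If it holds for $i-1$, then (1) and the monotonicity of $\Psi$ give

$$\Psi\big(x_{i-1}(t-u)\big)\le Y\big(t-u-i\tau+\theta(t-u)\big)\le Y\big(t-u-i\tau+\theta(t)\big)-\underline W\big[\theta(t)-\theta(t-u)\big].$$

Integrate against $g(u)\ge0$, and use $g*Y=X$ and (9). This gives the bound for $i$. The lower bound is symmetric, so (5) holds.

String stability and the bound on distances follow from (5). The convergence statement follows from (2) by induction and dominated convergence, because $\Psi$ is Lipschitz.

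*Proof of item 2).* Let $\mathcal V$ be the convex set of smooth functions $V$ that equal $v_0$ near $-\infty$, equal $v_1$ near $+\infty$, and satisfy $\inf G^{-1}V>0$. A sufficiently slow monotone transition $V^+$ is a positive member of $\mathcal V$.

Choose $0\le\phi\in C_c^\infty$ and $t_1$ with $(g*\phi)(t_1)<0$. For large $b$, the function $V^++b\,g*\phi$ is negative at $t_1$, and its image under $G^{-1}$ is $G^{-1}V^++b\phi$. Since $g*\phi$ and its derivatives decay exponentially, we can cut it off far to the right. This gives $V^-\in\mathcal V$ with $V^-(t_1)<0$.

The segment from $V^+$ to $V^-$ contains a function $V_*\in\mathcal V$ with minimum $0$. Let $t_0$ be one of its zeros. Choose $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ on its zero set. After adding a small multiple of $(t-t_0)^2\chi$, we may assume that $t_0$ is the only zero. For small $\delta>0$, the function $V_\delta=V_*+\delta\chi$ defines an admissible profile, and $G^{-1}V_\delta$ lies between two fixed positive constants.

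Put $a=|g(\tau)|/2$ and $\varsigma=\operatorname{sign}g(\tau)$. Choose a compact interval $I$ around $t_0$ such that $\varsigma g_\tau(t-u)\ge a$ for $t,u\in I$. Outside $I$, the function $\rho$ is bounded uniformly in $\delta$. Since $V_\delta\le C(t-t_0)^2+\delta$, we have $\int_I\rho\to\infty$ as $\delta\to0$.

Let $\kappa=a/(4\|g\|_\infty)$, and consider the cone of functions with $\min_I\xi\ge\kappa\|\xi\|_\infty$. It contains the constant $1$. For $\xi$ in the cone, put $J=\int_I\rho\xi\ge\kappa\|\xi\|_\infty\int_I\rho$. The part of $A\xi$ that comes from outside $I$ is bounded by $C\|\xi\|_\infty$, which is at most $aJ/2$ for small $\delta$. Hence

$$\min_I\,\varsigma A\xi\ge aJ/2,\qquad \|A\xi\|_\infty\le2\|g\|_\infty J .$$

So $\varsigma A$ preserves the cone and multiplies norms in it by at least $\frac12a\kappa\int_I\rho$. Therefore $r\to\infty$ as $\delta\to0$. Together with Lemma 1(c), this completes the proof. ∎

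### C. Proof of Theorem 2

*Admissibility.* For a profile in $\mathcal D(M,\epsilon)$ with $\epsilon\le1$, we have $V^{(n)}/V=(-m)^n+O(\epsilon)$ for $n\le\nu$. Moreover,

$$\frac{V(t-u)}{V(t)}=\exp\int_{t-u}^tm\le e^{Mu},\qquad \Big|\frac{V(t-u)}{V(t)}-e^{m(t)u}\Big|\le\tfrac12\epsilon u^2e^{Mu}.$$

Since $M<\sigma_0$, substitution into $W=P(d/dt)V+f*V$ gives

$$\frac{W(t)}{V(t)}=\frac1{G(-m(t))}+O(\epsilon)\tag{10}$$

uniformly. The function $G$ is positive on $[-M,0]$, so $W>0$ for small $\epsilon$.

*Upper bound.* For $y\in\mathbb R$, put $\Lambda_y(u)=g(u)e^{m(y)u}/G(-m(y))$. Convolution with $\Lambda_y$ has norm at most $\gamma(M)$ on $L^2$. By (10) and $|\dot m|\le\epsilon$,

$$|\Lambda(t,u)-\Lambda_y(u)|\le C\epsilon(1+|t-y|)e^{-c'u}.$$

Take $\chi\in C_c^\infty(-1,1)$ with $\|\chi\|_2=1$, and let $\chi_y(t)=\ell^{-1/2}\chi((t-y)/\ell)$ with $\ell\ge1$. Then $\int\|\chi_y\phi\|_2^2\,dy=\|\phi\|_2^2$, and

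$$\big(\chi_yQ\phi-\Lambda_y*(\chi_y\phi)\big)(t)=\int_0^\infty\big[\chi_y(t)\Lambda(t,u)-\chi_y(t-u)\Lambda_y(u)\big]\phi(t-u)\,du .$$

The $L^2(dy)$ norm of the bracket is at most $C(\epsilon\ell+u/\ell)e^{-c'u}$. Minkowski's inequality in $L^2(dy\,dt)$ gives

$$\|Q\|\le\gamma(M)+C(\epsilon\ell+1/\ell).$$

Take $\ell=\epsilon^{-1/2}$ and apply Lemma 1(b).

*Lower bound.* Write $\gamma=\gamma(M)$. By Lemma 1(a), we may assume that $\gamma>\|G\|_\infty$. Fix $R$ with $\|G\|_\infty<R<\gamma$.

The point $s_0$ maximizes $|G|$ on the line $\operatorname{Re}s=-m_0$, so $\tau=-G'(s_0)/G(s_0)$ is real. By the maximum principle, $|G|$ is strictly smaller to the right of this line. Hopf's lemma for $\log|G|$ then gives $\tau>0$.

Let $m=m_0$ on $[0,L]$. Join it to zero on both sides by transitions that do not depend on $L$ and keep the profile in $\mathcal D(M,\epsilon)$. By (4) and (10), $\rho$ is bounded uniformly in $L$. Up to an error exponentially small in the distance from $\{0,L\}$, it equals

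$$\rho_0=e^{m_0\tau}/G(-m_0)$$

on $[0,L]$, and it equals $1$ elsewhere.

Apply Lemma 2 with

$$p_L=q,\quad p_\infty=(\rho_0-1)\mathbf 1_{[0,1]},\quad h_L=1,\quad a_L=\frac{\zeta H}{1-\zeta H},\quad \mathcal O=\{|\zeta|<1/R\},$$

and with $\mathcal O_0$ a small disc around $0$. Conditions (i) and (ii) hold because $a_L$ does not depend on $L$. Since $1-(\rho_0-1)a_L=(1-\rho_0\zeta H)/(1-\zeta H)$, we find

$$\Phi(\zeta)=-\sum_{n\ge2}\frac{\rho_0^n-1-n(\rho_0-1)}{n}\,g_\tau^{*n}(0)\,\zeta^n,\qquad g_\tau^{*n}(0)=\frac1{2\pi}\int H^n\,d\omega .$$

Here $|g_\tau^{*n}(0)|\le C\|G\|_\infty^n$. If $\Phi$ extended analytically to $\mathcal O$, so would

$$S(\zeta)=\sum_{n\ge2}\rho_0^n\,g_\tau^{*n}(0)\,\zeta^n .$$

Multiplying a kernel by $e^{m_0t}$ does not change the values of its convolution powers at $0$. The Fourier transform of $\rho_0e^{m_0t}g_\tau(t)$ is

$$F(\omega)=e^{j\omega\tau}G(-m_0+j\omega)/G(-m_0).$$

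It satisfies $|F|\le|F(\omega_0)|=\gamma$, and $F'(\omega_0)=0$ by the choice of $\tau$. For $|\zeta|<1/\gamma$,

$$S(\zeta)=\frac1{2\pi}\int\Big[\frac1{1-\zeta F}-1-\zeta F\Big]d\omega .$$

Take $\zeta=(1-\delta)/F(\omega_0)$ and let $\delta\downarrow0$. The integral over the complement of a large fixed interval stays bounded, because $F\in L^2$ and $F$ vanishes at infinity. Everywhere we have $\operatorname{Re}(1-\zeta F)\ge\delta$, so $\operatorname{Re}(1-\zeta F)^{-1}>0$. For $|\omega-\omega_0|\le\sqrt\delta$ we also have $|1-\zeta F|\le C\delta$, so $\operatorname{Re}(1-\zeta F)^{-1}\ge c'/\delta$. Hence

$$\operatorname{Re}S(\zeta)\ge c'\delta^{-1/2}-C\to\infty .$$

Since $1/F(\omega_0)\in\mathcal O$, condition (iii) holds. By Lemmas 2 and 1(a), $A$ has an eigenvalue $z=1/\zeta$ with $|z|>R$ for all large $L$. Letting $R\uparrow\gamma$ completes the proof. ∎

### D. Proof of Theorem 3

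For the stretched profile, $V$ is a fixed function of $Mt$. Thus $m(t)=Mp(Mt)$, where $p\in C_c^\infty$ is fixed, $p\ge0$, and $\max p=1$. In item 1), take $\tau=\tau_*$ and $c=\tau_*-T$, and form all operators with $G_M$. In item 2), take $\tau=T+cM$.

*Step 1: the coefficient $q$.* Expand $V$ about $t$ in the formula for $W(t-\tau)$. The coefficients that appear are the Taylor coefficients of $e^{-\tau s}/G(s)$:

$$W(t-\tau)=V-(\tau+G'(0))\dot V+\tfrac12\big[(\tau+G'(0))^2-(\log G)''(0)\big]\ddot V+O(M^3).$$

The remainder decays exponentially with the distance from the drop, which lasts a time $O(1/M)$. In particular, $W>0$ for small $M$.

Set $b=M$ in item 1) and $b=M^2$ in item 2), where $(\log G)''(0)=0$. In both cases $q/b$ is uniformly bounded, and

$$q(\cdot/M)/b\to cp\quad\text{in }L^2.\tag{11}$$

We will apply Lemma 2 with

$$L=1/M,\qquad p_L=q/b,\qquad a_L=\frac{bH}{z-H},\qquad z=z_*(1+b\zeta),\qquad \mathcal O=\{\operatorname{Re}\zeta>\zeta_1\}.$$

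Here $|z_*|=1$ is specified below and $0<\zeta_1<c-\operatorname{Re}\mu$. In item 2) we define $\mu=c/2$. If $c\le\operatorname{Re}\mu$ in item 1), the required lower bound is just $r\ge1$.

In both cases $\max|H|\le1+o(b)$, as the estimates below show. Hence $a_L$ is analytic on $\mathcal O$, and $\|p_L\|_\infty\|a_L\|_\infty\le\frac12$ on a disc $\mathcal O_0$ far to the right. All estimates below are locally uniform in $\zeta$.

Away from fixed small neighborhoods of the maxima of $|G_0|$ in item 1), or of $|G|$ in item 2), the $H^1$ norm of $a_L$ is $O(b)$. This part is negligible.

*Step 2: the symbol in item 1).* Put $z_*=G_0(j\omega_0)e^{j\omega_0\tau_*}$ and $h_L=M^{1/2}$. The choice of $\tau_*$ gives $H'(\omega_0)=O(M)$. For fixed $y$,

$$H(\omega_0+h_Ly)=z_*\big(1-M\mu-MEy^2+o(M)\big),$$

where $E$ is a constant with $\operatorname{Re}E>0$. Near $\pm\omega_0$,

$$|H|\le1-M\operatorname{Re}\mu+CM^2-c'(\omega\mp\omega_0)^2,\qquad |H'|\le C(M+|\omega\mp\omega_0|).\tag{12}$$

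Consequently, at $\omega=\pm\omega_0+h_Ly$ in these neighborhoods,

$$|a_L|+h_L|\partial_\omega a_L|\le\frac{C}{1+y^2}.\tag{13}$$

At $\omega_0+h_Ly$ we have the pointwise limit

$$a_L\to\frac1{\zeta+\mu+Ey^2}.\tag{14}$$

At $-\omega_0+h_Ly$ the limit is $0$ if $z_*$ is not real. If $z_*$ is real, it is $(\zeta+\bar\mu+\bar Ey^2)^{-1}$.

Near $0$ we have $|H|\le1$, $H(0)=1$ and $H'(0)\to jc\ne0$. Hence $|z-H|\ge c'(M+|\omega|)$ there. Writing $\omega=My$, we obtain

$$|a_L|+M|\partial_\omega a_L|\le\frac C{1+|y|}.\tag{15}$$

*Step 3: the symbol in item 2).* Put

$$\omega_0=\sqrt{cM/(3c_3)},\qquad z_*=e^{2jc_3\omega_0^3},\qquad h_L=M^{3/4}.$$

Then $c_4\omega_0^4=\mu M^2$, and

$$H/z_*=\exp\big(-j\varphi-c_4\omega^4+O(|\omega|^5)\big),\qquad \varphi=c_3(\omega-\omega_0)^2(\omega+2\omega_0).$$

Near $0$, comparing moduli gives $|z-H|\ge c'(M^2+\omega^4)$. Comparing phases gives $|z-H|\ge c'|\varphi|-C(M^2+\omega^4)$. Combining these, and differentiating $H$, we get

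$$|z-H|\ge c'(M^2+|\varphi|),\qquad |H'|\le C\big(|\omega^2-\omega_0^2|+|\omega|^3\big).$$

For $\omega=\omega_0+h_Ly\ge0$, we have $|\varphi|\ge c'M^2y^2$ and $|H'|\le CM^{5/4}(1+y^2)$. So (13) holds, and (14) holds with $E=j\sqrt{3c_3c}$.

For $\omega=-2\omega_0+My<0$, we have $|\varphi|\ge c'M^2|y|$ and $|H'|\le CM(1+|y|)$. So (15) holds.

*Step 4: existence of the eigenvalue.* In both items $M=o(h_L)$. Estimates (13) and (15) give $\|a_L\|_2^2=O(h_L)$ and $\|\partial_\omega a_L\|_2^2=O(L)=o(L^2h_L)$. The region covered by (15) contributes nothing to $\alpha_n$. In the region covered by (13), $\alpha_n$ is found by dominated convergence. Thus (i) and (ii) hold.

Put $U=\zeta+\mu+Ey^2$. By (11) and (14), the contribution of $\omega_0$ to $\Phi'(\zeta)$ is

$$\frac1{2\pi}\iint\Big[\frac1{U-cp(t)}-\frac1U-\frac{cp(t)}{U^2}\Big]dy\,dt=\frac{Z(\zeta+\mu)}{2\sqrt E},$$

where square roots are principal and

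$$Z(w)=\int\Big[(w-cp(t))^{-1/2}-w^{-1/2}-\tfrac12cp(t)w^{-3/2}\Big]dt .$$

The function $Z$ is analytic off $(-\infty,c]$. Near a maximum point $t_0$ of $p$ we have $p(t)\ge1-C(t-t_0)^2$. Therefore $Z(w)\to+\infty$ as $w\downarrow c$.

In item 1) with $z_*$ real, $\Phi'$ also contains the term $Z(\zeta+\bar\mu)/(2\sqrt{\bar E})$. This term cannot cancel the singularity. If $\mu$ is not real, it is analytic at $\zeta=c-\mu$. If $\mu$ is real, the two coefficients add up to $\operatorname{Re}E^{-1/2}>0$.

So $\Phi'$ is unbounded as $\zeta$ approaches the point $c-\mu\in\mathcal O$ from the right, and (iii) holds. Lemmas 2 and 1(a) give $r\ge1+b\zeta_1$ for all small $M$. Since $\zeta_1<c-\operatorname{Re}\mu$ is arbitrary, both lower bounds follow.

*Step 5: the upper bound in item 1).* Taylor expansion gives

$$\Lambda(t,u)=g(u)\big[1+m(t)(u-T)\big]+O(M^2e^{-c'u}).$$

Let $\tilde p=p(M\,\cdot)$ and $G_1=-G_0'-TG_0$. Then, in operator norm,

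$$Q=G_M(jD)+M\tilde p\,G_1(jD)+O(M^2).$$

For any bounded, uniformly continuous symbol $a$,

$$\big\|[\tilde p,a(D)]\big\|\le\frac1{2\pi}\int|\hat p(y)|\sup_\omega|a(\omega+My)-a(\omega)|\,dy\to0 .$$

Put $\psi(\omega)=\operatorname{Re}\big(\overline{G_0(j\omega)}\,G_1(j\omega)\big)$, with positive and negative parts $\psi_\pm$. Uniformly for $\|\phi\|_2=1$, the commutator estimate gives

$$\|Q\phi\|_2^2=\|G_M(jD)\phi\|_2^2+2M\int\tilde p\,\Big(\big|\sqrt{\psi_+}(D)\phi\big|^2-\big|\sqrt{\psi_-}(D)\phi\big|^2\Big)dt+o(M).$$

Since $0\le\tilde p\le1$,

$$\|Q\|^2\le\sup_\omega\big(|G_M(j\omega)|^2+2M\psi_+(\omega)\big)+o(M).$$

The maximizing frequencies approach $\{0,\pm\omega_0\}$, where $\psi(0)=0$ and $\psi(\pm\omega_0)=c$. Using (12), and $|G_M|\le1$ near $0$, we obtain

$$\|Q\|\le1+M\max\{c-\operatorname{Re}\mu,0\}+o(M).$$

By Lemma 1(b), this bounds $r$ for every $\tau$. ∎

## V. Application to Standard Control Laws

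In this section $y=\Psi(x_{i-1})$ is the reference point and $x=x_i$. All results are analytical; no simulations are used.

### A. Constant time headway without lag

Consider $\ddot x=u$ with

$$u=\frac1T\big[\dot y-\dot x+\lambda(y-x-T\dot x)\big],\qquad\lambda>0.\tag{16}$$

For $\lambda=1$ and $d=0$, this is the headway mode of [1]. Here $G=1/(1+Ts)$, so $g\ge0$, and $W=V(1+Tv_d'(X))$. A profile is admissible exactly when $v_d'>-1/T$.

Thus, for smooth profiles satisfying the slope condition $MT<1$ of [1], Theorem 1 gives exact asymptotic tracking of the stream at any prescribed flow. The collision margin (5) does not depend on the number of vehicles.

### B. Proportional–derivative cruise control

Consider $\ddot x=k_p(y-x-T\dot x)+k_v(\dot y-\dot x)$, with $k_p,T>0$ and $k_v\ge0$. Then

$$G=\frac{k_vs+k_p}{s^2+(k_v+k_pT)s+k_p},\qquad |G(j\omega)|^{-2}=1+\frac{\omega^2\big[\omega^2+k_p(k_pT^2+2k_vT-2)\big]}{k_p^2+k_v^2\omega^2}.$$

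The classical test is $k_pT^2+2k_vT\ge2$.

**Corollary 1.** *This law is string stable on every admissible nonincreasing profile, at every flow, if and only if $g\ge0$. For $k_v=0$ the condition is $k_pT^2\ge4$, in place of the classical $k_pT^2\ge2$.*

*If $k_pT^2+2k_vT=2$, then Theorem 3, item 2), applies with $c=T^4(k_pT+3k_v)^2/4$.*

**Proof.** Sufficiency is Theorem 1. If the poles are real and no zero lies strictly to the right of both, then $g\ge0$. Two cases remain.

If the zero lies strictly to the right of both poles, then $G(-m)\to0$ as $m\uparrow\sigma_0$, while $\max_\omega|G(-m+j\omega)|$ stays away from zero. Otherwise the poles are nonreal with real part $-\sigma_0$. Then this maximum tends to infinity while $G(-m)$ stays bounded. In both cases $\gamma(M)\to\infty$ as $M\uparrow\sigma_0$, and Theorem 2 gives an unstable drop.

When the classical test is tight, expanding $\log G$ gives $c_3=T^2(T+3k_v/k_p)/6$ and $c_4=1/(2k_p^2)$. ∎

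### C. Constant time headway with actuation lag

Now apply (16) to the vehicle $\eta\dddot x+\ddot x=u$, where $\eta>0$. Then

$$G=\frac{s+\lambda}{T\eta s^3+Ts^2+(1+\lambda T)s+\lambda},$$

$$|G(j\omega)|^{-2}=1+\frac{T\omega^2\big[(T-2\eta)\omega^2+T(\lambda-\eta\omega^2)^2\big]}{\omega^2+\lambda^2}.\tag{17}$$

The classical test gives the known rule $T\ge2\eta$ [3], [4].

**Corollary 2.** *Let $v_d(x)=v(Mx)$ be as in Theorem 3, and let $T=2\eta+\kappa M$ with $\kappa\ge0$ fixed. Then*

$$\sup_\tau r(v_d,\tau)=1+\frac{\lambda\max\{2\eta^2-\kappa,\,0\}}{1+\lambda\eta}\,M+o(M).$$

*The same expansion holds at $\tau_*=2\eta(1+2\lambda\eta)/(1+\lambda\eta)$. In particular, if $\kappa<2\eta^2$, the stream with time gap $\tau_*$ is string unstable for all small $M$.*

**Proof.** At $T=2\eta$, formula (17) shows nondegenerate unit maxima exactly at $0$ and $\pm\omega_0$, where $\omega_0^2=\lambda/\eta$. At $s=j\omega_0$, the denominator of $G$ equals $s-\lambda$ and its derivative equals $1+2T(s-\lambda)$. Hence

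$$\tau_*=2T+\frac1{s-\lambda}-\frac1{s+\lambda}=2\eta+\frac{2\lambda\eta^2}{1+\lambda\eta}.$$

Differentiating (17) in $M$ gives $\operatorname{Re}\mu=\kappa\lambda/(1+\lambda\eta)$. Apply Theorem 3, item 1). ∎

For example, take $\eta=0.5$ s, $T=1$ s and $\lambda=1\ \mathrm s^{-1}$. The critical time gap is $4/3$ s, and $r=1+M/3+o(M)$ with $M$ in $\mathrm s^{-1}$. The corresponding offsets on uniform road are ordinary ones: $6.7$ m at $20$ m/s and $3.3$ m at $10$ m/s.

## VI. Discussion

A controller that passes the classical test has $r=1$ on a uniform road at every speed. The theorems show that one speed change of finite length can nevertheless produce exponential growth in the vehicle index. By Lemma 1(a), the growing mode is localized on the road. Nonnegativity of the impulse response, already used against overshoot [4], [5], is exactly the condition that excludes this on all admissible profiles.

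The results have the following limits.

- They concern the architecture (2), with identical vehicles and without saturation or time delay. They do not exclude controllers whose gains also vary with the profile, such as that of [9].
- The strong instabilities use demanding roads. The construction for Theorem 1 nearly stops the traffic, and the construction for Theorem 2 lets the speed ratio grow without bound.
- For a fixed speed ratio, the growth in Theorem 3 is slow, and we give no explicit value of $M$ below which it occurs.
- When $g$ changes sign but $\gamma(M)=1$, or when $\kappa\ge2\eta^2$ in Corollary 2, we only bound the growth factor. We do not prove string stability in those cases.

## VII. Conclusion

For linear predecessor-following vehicles that receive a speed profile through a position-dependent gap, end-to-end string stability is equivalent to nonnegativity of the impulse response. On deep drops with slowly varying slope, the worst growth per vehicle is given asymptotically by the shifted frequency test (6). For the two standard minimum-headway designs of Section V, every sufficiently stretched drop is unstable at a suitable flow. Determining the worst growth factor when both the slope and the speed ratio are fixed remains open.
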